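# A Cube-Root Law for Regret in Black-Box Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Frazier (2024) study binary decisions whose rewards are an unknown deterministic function of a context. For paired data, they prove that minimizing their Empirical Soft Regret (ESR) loss approaches the best regret in a model class. We ask how fast that benchmark can be reached. For a class with VC dimension $d$ whose policies pairwise disagree on at most $D$ contexts, the best previous bound known to us is $\min\{\sqrt{d/n},D/n\}$. We replace $D$ by $d^{2/3}D^{1/3}$, plus a term of order at most $d\log\log n$. Lower bounds show that the cube root is optimal and that the extra term cannot be dropped. The bounds match up to universal constants whenever $d\ge\log\log\log n$ or $D/d\ge(\log\log n)^3$. We also show that ESR combined with a lookup table has the same cube-root dependence, with high probability and under the original covering assumption.

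## 1 Introduction

In predict-then-optimize, a fitted reward model selects an action for each new context. The model class is rarely correct, so the natural goal is to decide as well as its best member.

Tan and Frazier (2024) propose the ESR loss for this purpose. Their main theorem concerns deterministic rewards $f(x,w)$, observed at both actions $x\in\{0,1\}$ for each sampled context $w$. Under a covering condition and a uniform margin condition, the excess regret of the ESR minimizer tends to zero. No rate is stated.

For a class of VC dimension $d$, uniform convergence gives the rate $\sqrt{d/n}$. That rate is optimal for noisy rewards. With deterministic rewards, however, a context seen once can be handled perfectly thereafter. Contexts do recur when features are discrete, as when a user returns to a recommender system.

Ben-David and Urner (2014) showed that the value of such repetition is governed by the *diameter* $D$, the largest number of contexts on which two policies in the class disagree. Their bound and that of Bousquet and Zhivotovskiy (2021) are linear in $D$. They improve on $\sqrt{d/n}$ only when $n$ exceeds $D^2/d$.

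We show that far fewer observations suffice. Apart from a doubly logarithmic term, the minimax excess regret is

$$\min\left\{\sqrt{\frac dn},\ \frac{d^{2/3}D^{1/3}}{n}\right\}.$$

The improvement over uniform convergence therefore begins at $n\approx d^{1/3}D^{2/3}$, when almost all contexts may still be unseen. The reason is that remembered contexts let us correct the mistakes of the best model, and this gain offsets estimation error elsewhere. The doubly logarithmic term is also real: for fixed $d$ and $D$, the minimax excess regret is eventually of order $\sqrt{dD}/n$.

§2 reviews earlier work and §3 gives the model. §4 describes two procedures, §5 states their guarantees and the lower bounds, and §6 lists what remains open. All proofs are in the appendix.

## 2 Related Work

| Work | Excess regret, with reward gaps at most 1 |
|---|---|
| Tan and Frazier (2024) | $o(1)$, under a uniform margin condition |
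| Uniform convergence | $\sqrt{d/n}$ |
| Ben-David and Urner (2014); Bousquet and Zhivotovskiy (2021) | $D/n$, up to logarithms |
| This paper | $\big(d^{2/3}D^{1/3}+\min\{d\log\log(16n/d),\sqrt{dD}\}\big)/n$ |

*Table 1: Guarantees for paired data with deterministic rewards.*

### 2.1 Predict-then-optimize

Elmachtoub and Grigas (2022) and Huang and Gupta (2024) construct surrogate losses for linear objectives. The latter prove convergence to the best policy in the class. These methods, like ESR, return a member of the class.

Any such method can have excess regret of order $n^{-1/2}$ even when $D=2$. To see this, take the two constant policies and two nearly equiprobable contexts with opposite best actions. Faster rates therefore require leaving the class, as Ben-David and Urner (2014) observed.

### 2.2 Policy Learning and Contextual Bandits

Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain the rate $\sqrt{d/n}$ with one noisy outcome per context. Li and Yan (2024) analyze nearest-neighbor matching in that setting. Eldowa and Gaillard (2026) study two evaluations per context in an online problem with Lipschitz losses. We keep the binary, paired, deterministic model of Tan and Frazier's theorem.

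### 2.3 Agnostic Learning with Deterministic Labels

Rejection sampling (Zadrozny, Langford and Abe, 2003) turns our problem into classification with deterministic labels, which is the setting of the third row of Table 1. The diameter, the use of a lookup table, and lower bounds from randomly drawn labels all come from Ben-David and Urner (2014). Bousquet and Zhivotovskiy (2021) extend the fast rate to bounded label noise. Our bounds also hold for deterministic classification, and to our knowledge they are new there.

Our second procedure retrains on a disagreement region, as in Simon (2015). Its analysis borrows an idea from Hanneke, Larsen and Zhivotovskiy (2024): two nearly optimal classifiers that disagree often can be exploited. One of our lower bounds uses the polynomial secret sharing of Shamir (1979).

## 3 Model

Contexts $w_1,\dots,w_n$ are independent draws from an unknown law $P$ on a space $\mathcal W$. We observe $f(0,w_i)$ and $f(1,w_i)$ for an unknown deterministic function $f$. Write $\delta(w)=f(1,w)-f(0,w)$.

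A policy $\pi:\mathcal W\to[0,1]$ gives the probability of action 1. Its regret at $w$ and its expected regret are

$$R_\pi(w)=\delta(w)_+-\delta(w)\pi(w),\qquad r(\pi)=\mathbb E\,R_\pi(w).$$

The diameter of a policy class $\Pi$ is

$$\sup_{\pi,\pi'\in\Pi}\ \sum_{w\in\mathcal W}|\pi(w)-\pi'(w)|\in[0,\infty].$$

It is at most $|\mathcal W|$. For deterministic policies it is at least the VC dimension.

We assume that all suprema and selections are measurable. Throughout, $c$, $C$ and the constants hidden in $\lesssim$ are universal.

## 4 Methodology

### 4.1 ESR with a Lookup Table

For a model $\hat f_\theta$, let $\delta_\theta(w)=\hat f_\theta(1,w)-\hat f_\theta(0,w)$. Define the soft policy $\pi_{\theta,k}=(1+e^{-k\delta_\theta})^{-1}$ and the greedy policy $\pi_{\theta,\infty}=\mathbf 1\{\delta_\theta>0\}$. For finite $k$,

$$R_{\pi_{\theta,k}}(w)=\frac{|\delta(w)|}{1+\exp\big(k\,\mathrm{sgn}\{\delta(w)\}\,\delta_\theta(w)\big)}.$$

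Thus ESR is the empirical regret of the soft policy.

Split the data into two halves of size $\lfloor n/2\rfloor$. Store the contexts of the first half, with their best actions, in a table $T$. Let $\hat\theta$ minimize ESR over the observations of the second half whose contexts are not in $T$. The policy $\hat\pi$ follows the table on $T$ and $\pi_{\hat\theta,k}$ elsewhere.

A heuristic explains the cube root. Suppose a competitor beats the best policy on contexts that carry $\mu$ observations in expectation. Estimation then costs about $\sqrt{d\mu}/n$. Those observations fall on at most $D$ contexts, so for $\mu\le D$ the table gains about $\mu^2/(Dn)$ or more over the best policy. The maximum of $\sqrt{d\mu}-\mu^2/D$ is of order $d^{2/3}D^{1/3}$.

### 4.2 A Procedure for the Minimax Rate

Let $\Pi$ be a class of deterministic policies with VC dimension at most $d\le n$ and diameter at most $D\ge d$. Set

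$$b=D/d,\qquad L=\log\log(16n/d).$$

For a deterministic policy $g$ and a set $A$, let $g\oplus A$ be $g$ with its action reversed on $A$.

1. **Table.** Form folds $0,\dots,5$ with independent Poisson$(n/12)$ sizes, returning any policy if the data run out. Keep each observation with probability $|\delta(w)|/\Delta$, where $\Delta$ bounds $|\delta|$. Store fold 0 in a table $T$, and delete its contexts from the other folds.

2. **Pilot.** Fix $\pi_0\in\Pi$. Let $Z$ be the set of contexts that occur at least twice in fold 1 and on which $\pi_0$ is wrong. Choose one representative in $\Pi$ for each pattern of $\Pi$ on $Z$. Let $g$ make the fewest mistakes on fold 2 among the policies
$$\pi_0\oplus\big(\{\pi\ne\pi_0\}\cap\{\pi'\ne\pi_0\}\big),\qquad \pi\in\Pi,\ \ \pi'\text{ a representative}.$$

3. **Refinement.** Let $\mathcal A_3=\{\{\pi\ne g\}:\pi\in\Pi\}\cup\{\emptyset\}$. For $j=3,4,5$, choose $\hat A_j\in\mathcal A_j$ so that $g\oplus\hat A_j$ makes the fewest mistakes on fold $j$, and set
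$$\mathcal A_{j+1}=\{\hat A_j\cap A\cap A'\cap A'':A,A',A''\in\mathcal A_j\}.$$

The output follows the table on $T$. Elsewhere it follows $g$ if $\sqrt b\le L$, and $g\oplus\hat A_5$ otherwise.

## 5 Theory

Our only condition on rewards is the first assumption of Tan and Frazier.

**Assumption 5.1.** $|\delta(w)|\le\Delta$ for all $w$.

**Theorem 5.2.** *Let $n\ge2$, $k\in(0,\infty]$ and $V\ge1$. Suppose $\{\pi_{\theta,k}:\theta\in\Theta\}$ has diameter at most $D$ and contains a sup-norm $1/n$-cover of size at most $e^V$. With probability at least $1-2e^{-V}$, the policy of §4.1 satisfies*

$$r(\hat\pi)-\inf_\theta r(\pi_{\theta,k})\le C\Delta\min\left\{\sqrt{\frac Vn},\ \frac{V^{2/3}D^{1/3}+V}{n}\right\}.$$

This procedure does not use $D$. We may therefore compute $D$ on any set of full probability, even an unknown one.

For finite $k$ we can take $V=1+\log N_\Theta(1/(kn))$, where $N_\Theta$ is the sup-norm covering number of the models. Under Tan and Frazier's covering assumption, this is $O(\log(kn))$.

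Theorem 5.2 needs no margin condition. Replacing soft policies by greedy ones, in both the output and the benchmark, adds at most

$$2\Delta\sup_\theta\mathbb E\big(1+e^{k|\delta_\theta(w)|}\big)^{-1}.$$

This tends to zero under their margin assumption when $k\ge n^{1/4}\log n$. The standard $\sqrt{V/n}$ part of our bound also holds with an empty table. Their conclusion thus follows whenever also $\log k=o(n)$, which includes the value of $k$ used in their proof.

For the main theorem, define the minimax excess regret

$$\mathfrak R_n(d,D)=\sup_\Pi\ \inf_{\hat\pi}\ \sup_{P,f}\ \Big\{\mathbb E\,r(\hat\pi)-\inf_{\pi\in\Pi}r(\pi)\Big\}.$$

Here $\Pi$ ranges over deterministic classes with VC dimension at most $d$ and diameter at most $D$. The learner may output any policy, and $f$ satisfies Assumption 5.1.

**Theorem 5.3.** *Let $1\le d\le D\le\infty$ and $n\ge d$, and put*

$$\Psi(t)=\min\left\{\sqrt{\frac dn},\ \frac{d^{2/3}D^{1/3}+\min\{dt,\sqrt{dD}\}}{n}\right\}.$$

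*Then, with $L=\log\log(16n/d)$,*

$$c\,\Delta\,\Psi\big(L^{d/(d+2)}\big)\ \le\ \mathfrak R_n(d,D)\ \le\ C\,\Delta\,\Psi(L).$$

*If we restrict to classes whose policies all agree outside one set of at most $D$ contexts, the minimax excess regret is of order $\Delta\Psi(0)$ for all $d$, $D$ and $n\ge d$.*

In particular:

- If $d\ge\log L$, then $\mathfrak R_n(d,D)\asymp\Delta\Psi(L)$ for every $D$.
- If $D/d\ge L^3$, then $\mathfrak R_n(d,D)\asymp\Delta\min\{\sqrt{d/n},\,d^{2/3}D^{1/3}/n\}$ for every $d$.
- For fixed $d\le D<\infty$ and all sufficiently large $n$, $\mathfrak R_n(d,D)\asymp\Delta\sqrt{dD}/n$.

## 6 Conclusion and Future Work

In the paired model of Tan and Frazier, excess regret grows with the cube root of the diameter until the sample is doubly exponentially large. It eventually grows with the square root.

One gap remains. When $d<\log L$ and $L^{2d/(d+2)}<D/d<L^3$, our bounds may differ by a factor of at most $CL^{2/(d+2)}$. We also make no claim that the procedure of §4.2 is computationally efficient. Finally, the improvement needs contexts that can recur exactly. For $D=\infty$ the classical rate is optimal, and gaining from nearby contexts would require assumptions on $f$.

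## Appendix A: Proofs

By rescaling, we take $\Delta=1$.

### A.1 Preliminaries

We use four standard facts about a family $\mathcal A$ of sets with VC dimension $O(d)$.

- **(F1)** The logarithm of its number of traces on $t$ points is $\lesssim d\log(e+t/d)$ (Sauer's lemma).
- **(F2)** Intersections of three of its members form a family of VC dimension $O(d)$ (Blumer et al., 1989).
- **(F3)** Under a measure of mass at most $M$, a subfamily whose pairwise symmetric differences have measure above $u\in(0,M]$ has log-size $\lesssim d\log(eM/u)$ (Haussler, 1995).
- **(F4)** For fixed points $w_i$ and independent centered variables $\xi_i$, we have $\mathbb E\sup_A|\sum_{i:w_i\in A}\xi_i|\lesssim(d\sum_i\mathbb E\xi_i^2)^{1/2}$. This follows from symmetrization, (F3) and Dudley's entropy integral.

Let $\hat\lambda$ be the counting measure of an i.i.d. or Poisson sample with mean measure $\lambda$. Write $\lambda\phi=\int\phi\,d\lambda$ and $\lambda_w=\lambda(\{w\})$.

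**Lemma A.1.** *Let $\Phi$ be a finite family of functions into $[-1,1]$, and let $0<\eta\le1/2$. Put*

$$X=\max_{\phi\in\Phi}\big(|\hat\lambda\phi-\lambda\phi|-\eta\lambda|\phi|\big)_+,\qquad x_0=\frac{\log(2|\Phi|)}{\eta}.$$

*(a) For $z\ge0$, $\mathbb P(X>x_0+z/\eta)\le e^{-z}$. Hence $\mathbb E(X-x_0)_+\le1/\eta$.*

*(b) If $\lambda|\phi|\le u$ on $\Phi$, then $\mathbb E\max_\phi|\hat\lambda\phi-\lambda\phi|\lesssim\sqrt{u\log(2|\Phi|)}+\log(2|\Phi|)$.*

*(c) Suppose $\lambda\phi_-\le\mu$ on $\Phi$. If $\phi,\phi'\in\Phi$ and $\hat\lambda\phi\le\hat\lambda\phi'+a$ with $a\ge0$, then*

$$(\lambda\phi)_+\le3(\lambda\phi')_++8\eta\mu+4X+2a.$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E\exp\{\pm\eta(\hat\lambda\phi-\lambda\phi)-\eta^2\lambda|\phi|\}\le1$. Markov's inequality and a union bound give (a). Optimizing $\eta$ gives (b). For (c), the inequality $\lambda|\phi|\le\lambda\phi+2\mu$ yields

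$$(1-\eta)\lambda\phi\le(1+\eta)\lambda\phi'+4\eta\mu+2X+a.\qquad\blacksquare$$

### A.2 Proof of Theorem 5.2

Let $m=\lfloor n/2\rfloor$ and $\lambda=mP$. Fix $\pi^*$ in the class with regret within $1/n$ of the infimum, and write $R^*=R_{\pi^*}$. Define

$$\phi_\pi=(R_\pi-R^*)\mathbf 1_{T^c},\qquad G=\sum_{w\in T}\lambda_wR^*(w),\qquad \Gamma=\sum_w\min\{\lambda_w,\lambda_w^2\}R^*(w).$$

Then

$$m\big(r(\hat\pi)-r(\pi^*)\big)=\lambda\phi_{\pi_{\hat\theta,k}}-G.\tag{1}$$

**The gain from the table.** Since $\mathbb P(w\notin T)\le e^{-\lambda_w}$,

$$\mathbb E\,e^{-\lambda_w\mathbf 1\{w\in T\}}\le2e^{-\lambda_w}-e^{-2\lambda_w}\le e^{-\min\{\lambda_w,\lambda_w^2\}/4}.$$

Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). So the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations. Applying Jensen's inequality to each exponent $R^*(w)\in[0,1]$ gives $\mathbb Ee^{-G}\le e^{-\Gamma/4}$. Hence $G\ge\Gamma/4-V$ with probability at least $1-e^{-V}$.

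**The cost of estimation.** We have $(\phi_\pi)_-\le\min\{R^*,|\pi-\pi^*|\}$. If $D<\infty$, this function has countable support. Contexts with $\lambda_w>1$ contribute at most $\Gamma$ to its integral. By Cauchy–Schwarz, the others contribute at most

$$\sum_{\lambda_w\le1}\lambda_w\sqrt{R^*(w)\,|\pi(w)-\pi^*(w)|}\le\sqrt{D\Gamma}.$$

Therefore $\lambda(\phi_\pi)_-\le\mu:=\min\{m,\sqrt{D\Gamma}+\Gamma\}$, where we take $\mu=m$ if $D=\infty$.

Condition on $T$ and apply Lemma A.1 to the cover together with $\pi^*$, using $\eta=\min\{1/2,\sqrt{V/\mu}\}$. The cover element $\pi$ nearest to $\pi_{\hat\theta,k}$ has $\hat\lambda\phi_\pi\le1$, while $\phi_{\pi^*}=0$. By (a) and (c), with probability at least $1-e^{-V}$,

$$\lambda\phi_{\pi_{\hat\theta,k}}\le C(\sqrt{V\mu}+V).$$

Using $\mu\le m$ and $G\ge0$ in (1) gives the first bound, which is trivial when $V>n$. For the second, Young's inequality gives

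$$C\sqrt{V\mu}\le CV^{1/2}(D\Gamma)^{1/4}+C\sqrt{V\Gamma}\le\Gamma/4+C'(V^{2/3}D^{1/3}+V).$$

The gain $G$ cancels the term $\Gamma/4$ in (1). ∎

### A.3 Proof of Theorem 5.3: Upper Bound

Empirical regret minimization attains $C\sqrt{d/n}$, by symmetrization and (F4). It remains to analyze §4.2 for $D<\infty$. The data run out with probability at most $e^{-cn}\lesssim1/n$, so we may treat the folds as independent Poisson processes. Their intensity is $\lambda^0=(n/12)|\delta|P$.

**Step 1: the table.** Fix $\pi^*\in\Pi$, and let $B$ be the set on which it is wrong. Let $\lambda$ be $\lambda^0$ restricted to $T^c$, and put

$$\mathcal E(\pi)=\lambda(\pi\text{ is wrong})-\lambda(B),\qquad \Gamma_0=\sum_{w\in B}\lambda_w^2.$$

Following the table on $T$ and $\pi$ elsewhere has excess regret $(12/n)\{\mathcal E(\pi)-\lambda^0(B\cap T)\}$ over $\pi^*$. Since $x^2e^{-x}\le x(1-e^{-x})$, we have $\mathbb E\Gamma_0\le\mathbb E\lambda^0(B\cap T)$. It therefore suffices to prove, conditionally on $T$, that

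$$\mathbb E\,\mathcal E(g)\le\Gamma_0+Cd\sqrt b,\qquad \mathbb E\,\mathcal E(g\oplus\hat A_5)\le\Gamma_0+Cd(b^{1/3}+L).\tag{2}$$

Let $\Gamma=\Gamma_0+db^{1/3}$ and $\mu_0=\sqrt{D\Gamma}$. For any $\mu\ge\mu_0$ and $\rho=\mu/d$,

$$1\le b\le\rho^{3/2},\qquad \Gamma_0\le\mu^2/D\le d\rho^2,\qquad \lambda(S\cap B)\le2\mu\ \text{ if }|S|\le4D.\tag{3}$$

The last inequality is Cauchy–Schwarz.

**Step 2: the pilot.** Take $\mu=\mu_0$ and let $A^*=\{\pi^*\ne\pi_0\}$. Since $Z\subset A^*\cup B$, we have $\mathbb E|Z|\le D+\Gamma_0$. By (F1), (3) and Jensen's inequality, the expected logarithm of the number of candidates is $\lesssim d\log(e\rho)$.

Let $\pi'$ be the representative of $\pi^*$, and let $A'=\{\pi'\ne\pi_0\}$. Let $Q$ consist of the points of $A^*$ with positive mass on which $\pi_0$ is wrong. The candidate $\pi^\circ=\pi_0\oplus(A^*\cap A')$ has $\mathcal E(\pi^\circ)\le\lambda(Q\setminus A')$. The set $Q\setminus A'$ does not meet $Z$, because $\pi'=\pi^*$ on $Z$.

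For $w\in Q$, put

$$q_w=\mathbb P(w\in Z)=1-e^{-\lambda_w}(1+\lambda_w),\qquad \xi_w=\lambda_w\big(1-\mathbf 1\{w\in Z\}/q_w\big).$$

The $\xi_w$ are independent and centered, with variance $\lambda_w^2(1+\lambda_w)/(e^{\lambda_w}-1-\lambda_w)\le6$. Also $\lambda(Q\setminus A')=\sum_{w\in Q\setminus A'}\xi_w$. Hence (F4) gives $\mathbb E\,\mathcal E(\pi^\circ)_+\lesssim\sqrt{dD}$.

Each candidate differs from $\pi^*$ on at most $2D$ points. By (3), the negative part of its excess loss has integral at most $2\mu$. Lemma A.1 on fold 2, with $\eta=\rho^{-1/2}/2$, gives

$$\mathbb E\,\mathcal E(g)_+\lesssim\sqrt{dD}+d\sqrt\rho\log(e\rho).\tag{4}$$

The last term is $\lesssim d\rho^{2/3}=(dD)^{1/3}\Gamma^{1/3}$. Young's inequality now proves the first part of (2).

**Step 3: the refinement.** Let $H=\{g\ne\pi^*\}$. Then $|H|\le2D$ and $\lambda(H)=\mathcal E(g)+2\lambda(H\cap B)$. By (3) and (4), $\mathbb E\lambda(H)\lesssim\mu_0$. Condition on $g$, and from now on take $\mu=\mu_0+\lambda(H)$.

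Let $N\subset B\cup H$ be the set on which $g$ is wrong. Define

$$\phi_A=\mathbf 1_{A\setminus N}-\mathbf 1_{A\cap N},\qquad \nu(A)=\lambda\phi_A,\qquad \hat\nu(A)=\hat\lambda\phi_A.$$

Then $\mathcal E(g\oplus A)=\nu(A)-\nu(H)$, and $\hat A_j$ minimizes $\hat\nu$ on fold $j$. For $|A|\le2D$,

$$\lambda(A\cap N)\le3\mu,\qquad \lambda(A)\le\nu(A)+6\mu.\tag{5}$$

In the next two lemmas, $\mathcal A$ is a fixed family of VC dimension $O(d)$ that contains $\emptyset$ and whose members have at most $2D$ points. By (F2), this describes each of $\mathcal A_3,\mathcal A_4,\mathcal A_5$, given the earlier folds. Put

$$\tau_0=(2\rho)^{-3},\qquad B_0=\{w\in B:\lambda_w\le\tau_0\}.$$

**Lemma A.2.** $\mathbb E\sup_{A\in\mathcal A}\hat\lambda(A\cap B_0)\lesssim dL$.

*Proof.* Let $\tau_{j+1}=\tau_j^2$, and let $J\lesssim L$ be the first index with $\tau_J\le d/n$. Divide $B_0$ into the layers $\{\tau_{j+1}<\lambda_w\le\tau_j\}$ for $j<J$ and the last layer $\{\lambda_w\le\tau_J\}$. We show that each layer contributes $O(d)$.

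Restrict all measures to layer $j$. Its mass is at most $d\tau_j^{-3}$. This follows from (3) when $j<J$, and from $\lambda(\mathcal W)\le n$ when $j=J$. Each $A\in\mathcal A$ has mass at most $2D\tau_j\le2d\tau_j^{1/2}$.

Put $K=4\tau_j^{-1/2}$, and let $\tilde\lambda$ be an independent Poisson process of intensity $(K-1)\lambda$. By Jensen's inequality,

$$\mathbb E\sup_A\hat\lambda(A)\le8d+\mathbb E\sup_A\{\hat\lambda(A)-\tilde\lambda(A)\}.$$

Given the union of the two processes, each point independently has sign $+1$ with probability $1/K$ and sign $-1$ otherwise. At the parameter $\frac12\log K$, the moment generating function of one sign is at most $2K^{-1/2}\le1$. The conditional expected supremum is thus at most $2/\log K$ times the logarithm of the number of traces. By (F1) and Jensen's inequality, its mean is $\lesssim d\log(e+K\tau_j^{-3})/\log K\lesssim d$. ∎

**Lemma A.3.** *Let $\hat A$ minimize $\hat\nu$ over $\mathcal A$. Then*

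$$\mathbb E\min_{A,A',A''\in\mathcal A}\nu(\hat A\cap A\cap A'\cap A'')\le\inf_{\mathcal A}\nu+Cd(\sqrt\rho+L).$$

*Proof.* Fix $A_*\in\mathcal A$ with $\nu_*:=\nu(A_*)\le0$. Let $W$ be the minimum on the left minus $\nu_*$. We bound $\mathbb EW$.

*Reduction to a finite family.* The set $F=H\cup(B\setminus B_0)$ has $O(d\rho^8)$ points, by (3). Choose one representative in $\mathcal A$ for each trace on $F$. Let $S(A)$ be the intersection of $A$ with its representative, and let $\mathcal S=\{S(A):A\in\mathcal A\}$. Applying (F1) to $F$ and to each representative gives $\log|\mathcal S|\lesssim d\log(e\rho)$.

Put $\hat S=S(\hat A)$. Then $W\le\nu(\hat S\cap S')-\nu_*$ for every $S'\in\mathcal S$. In particular, $W\le t:=\nu(\hat S)-\nu_*$.

The set $\hat A\setminus\hat S$ misses $F$, and $N\subset F\cup B_0$. Therefore

$$\hat\nu(\hat S)\le\nu_*+Y,\qquad Y=|\hat\nu(A_*)-\nu_*|+\sup_A\hat\lambda(A\cap B_0).\tag{6}$$

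By (5) and Lemma A.2, $\mathbb EY\lesssim\sqrt\mu+dL$.

*Large values of $t$.* Apply Lemma A.1 to $\{\phi_S:S\in\mathcal S\}$ with $\eta=\rho^{-1/2}/2$. Set $\gamma=24\eta\mu+4x_0$, so that

$$d\le\gamma\lesssim d\sqrt\rho\log(e\rho)\lesssim\mu.$$

By (5), (6) and $\nu(\hat S)\le t$, we have $t\le Y+\eta(t+6\mu)+X$. When $t>\gamma$, this implies $t\le4Y+4(X-x_0)_+$.

*Small values of $t$.* Define the deterministic family

$$\mathcal S_0=\{S\in\mathcal S:\ \nu(S)\le\nu_*+\gamma,\ \text{ and }\nu(S\cap S')\ge\nu_*\text{ for all }S'\in\mathcal S\}.$$

If $t\le\gamma$ and $\hat S\notin\mathcal S_0$, then $W<0$. If $\hat S\in\mathcal S_0$, then (6) gives $t\le Y+|\hat\nu(\hat S)-\nu(\hat S)|$. In every case,

$$W\le4Y+4(X-x_0)_++\max_{S\in\mathcal S_0}|\hat\nu(S)-\nu(S)|,$$

where an empty maximum is zero. Since $\mathbb E(X-x_0)_+\le2\sqrt\rho$, it remains to bound the expected maximum by $Cd\sqrt\rho$.

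*Covering $\mathcal S_0$.* For $S,S'\in\mathcal S_0$, we have $\nu(S\setminus S')=\nu(S)-\nu(S\cap S')\le\gamma$. Consequently,

$$\lambda(S\triangle S')\le2\gamma+2\lambda\big((S\triangle S')\cap N\big).\tag{7}$$

Fix $0<u\le\mu$. Points of $B$ with $\lambda_w\le u/(8D)$ contribute at most $u/2$ to the mass of $S\triangle S'$. By (3), the other points of $B$, together with $H$, have mass at most $9\mu^2/u$. Apply (F3) on this set at separation $u/2$. With (7), this shows that $\mathcal S_0$ contains a net for the distance $\lambda(S\triangle S')$ with radius $2\gamma+2u$ and log-size $\lesssim d\log(e\mu/u)$.

*Chaining.* Use these nets at $u_j=2^{-j}\mu$ for $0\le j\le J$, where $J\lesssim\log(e\rho)$ is the first index with $u_J\le\gamma$. Let $S_j$ be the element of net $j$ nearest to $S$, and write

$$\phi_S=\phi_{S_0}+\sum_{j=1}^J(\phi_{S_j}-\phi_{S_{j-1}})+(\phi_S-\phi_{S_J}).$$

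Every term is bounded by 1. The term of index $j\in\{0,\dots,J\}$ has $L^1(\lambda)$ norm $\lesssim u_j$ and ranges over a family of log-size $\lesssim d(j+1)$. For $j=0$ this uses (5). The last term has norm at most $4\gamma$ and takes at most $|\mathcal S|$ values. By Lemma A.1(b), the expected maximum is at most a constant times

$$\sum_{j=0}^J\Big(\sqrt{d(j+1)u_j}+d(j+1)\Big)+\sqrt{\gamma d\log(e\rho)}+d\log(e\rho)\lesssim d\sqrt\rho.\qquad\blacksquare$$

**Step 4: conclusion.** Since $H\in\mathcal A_3$, two applications of Lemma A.3 give

$$\mathbb E\min_{\mathcal A_5}\nu\le\nu(H)+Cd(\sqrt\rho+L).$$

The members of $\mathcal A_4$ are subsets of $\hat A_3$, so $\log|\mathcal A_4|\lesssim d\log(e\rho)$. Compare $\hat A_4$ with $\emptyset$ in Lemma A.1(c), using $\eta=1/2$. Together with (5), this gives $\mathbb E\lambda(\hat A_4)\lesssim\mu$.

The members of $\mathcal A_5$ are subsets of $\hat A_4$. Applying (F4) to the centered Poisson counts of fold 5 gives $\mathbb E\sup_{\mathcal A_5}|\hat\nu-\nu|\lesssim\sqrt{d\mu}$. Hence

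$$\mathbb E\big[\mathcal E(g\oplus\hat A_5)\mid g\big]\le C(\sqrt{d\mu}+dL).$$

Average over $g$, using $\mathbb E\mu\lesssim\mu_0$. Since $\sqrt{d\mu_0}=(db^{1/3})^{3/4}\Gamma^{1/4}$, Young's inequality proves the second part of (2).

Finally, suppose all policies agree outside one set of at most $D$ contexts, and always use the refinement. Every member of each $\mathcal A_j$ lies in that set. The left side of Lemma A.2 is then at most $D\tau_0\le d$, so the term $dL$ disappears. ∎

### A.4 Proof of Theorem 5.3: Lower Bound

We give two priors on deterministic instances with $f(0,\cdot)=0$. In each, unused probability goes to one extra context with $\delta=0$, on which all policies agree.

#### The cube-root term

Let $s=\lfloor\min\{b,(n/d)^{3/2}\}\rfloor$, $m=s^{2/3}$ and $\varepsilon=m^{-1/2}/2$. Take $d$ blocks of $s$ contexts, each context having probability $m/(8ns)$. Let $\Pi$ contain all policies that are constant on each block. Its VC dimension is $d$, and its policies agree outside a set of $ds\le D$ contexts.

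Give each block an independent uniform sign $\sigma$. Within the block, draw the values $\delta(w)\in\{-1,1\}$ independently with mean $\varepsilon\sigma$. Score a policy by $n\int\delta\,(\pi-\frac12)\,dP$, so that differences in score equal $n$ times differences in regret. The policy that follows the signs has expected score $m\varepsilon/16$ per block.

A block receives $m/8$ observations in expectation. Each newly revealed value contributes at most $4\varepsilon^2$ to the Kullback–Leibler divergence between its two signs. That divergence is thus at most $1/8$, and by Pinsker's inequality the total variation distance is at most $1/4$.

If $w$ is unseen, $\delta(w)$ has mean $\varepsilon\sigma$ given the signs and the data. Moreover, $w$ is seen with probability at most $m/(8s)=\varepsilon/4$. Hence every learner satisfies

$$\mathbb E\big[\delta(w)(\hat\pi(w)-\tfrac12)\big]\le\varepsilon\,\mathbb E\big[\sigma(\hat\pi(w)-\tfrac12)\big]+\mathbb P(w\text{ is seen})\le\frac{3\varepsilon}8.$$

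Its expected score per block is at most $3m\varepsilon/64$. Its expected excess regret is therefore at least

$$\frac{dm\varepsilon}{64n}=\frac{ds^{1/3}}{128n}\gtrsim\Psi(0).\tag{8}$$

#### The doubly logarithmic term

It remains to prove

$$\mathfrak R_n(d,D)\gtrsim\frac dn\min\{\sqrt b,\ L^{d/(d+2)}\}.\tag{9}$$

We may replace $b$ by $\min\{b,L^2\}$. By (8), we may also assume that $b$ and $L$ exceed any given universal constant.

Give the learner a Poisson sample of mean size $2n$. This simulates a sample of size $n$ except with probability $e^{-cn}$, which is negligible in (9). We specify the intensity $2nP$ and score a policy by $2n\int\delta\pi\,dP$.

**The class.** Set

$$v=\min\{d,\lceil\log L\rceil\},\qquad J=\lfloor\min\{b,L\}/4\rfloor,\qquad s=\lfloor vb/(2J)\rfloor,\qquad I=Js.$$

Then $vb/4\le I\le vb/2$. Let $q\in[I,2I]$ be a power of two, and choose distinct $z_1,\dots,z_I\in\mathbb F_q$. Divide the *positions* $1,\dots,I$ into levels $1,\dots,J$ of size $s$. For $0\le j\le J$, put $\ell_j=6^{j+1}$ and $M_j=q^{\ell_j}$, so that $M_j=M_{j-1}^6$.

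A position $i$ of level $j$ carries the contexts $(i,y)$ with $y\in\mathbb F_q^{\ell_j}$. For a tuple $p=(p_1,\dots,p_{\ell_J})$ of polynomials of degree less than $v$, define

$$w_i(p)=\big(i,(p_1(z_i),\dots,p_{\ell_j}(z_i))\big).$$

Let $\pi_p$ be the indicator of $\{w_1(p),\dots,w_I(p)\}$.

This class has diameter at most $2I$. To bound its VC dimension, consider $v+1$ contexts. If two share a position, no policy equals 1 on both. Otherwise, single out one of lowest level $j$. Requiring $\pi_p=1$ on the other $v$ determines $p_1,\dots,p_{\ell_j}$, and hence the value on the remaining context. So the VC dimension is at most $v$.

Take the product of $\lfloor d/v\rfloor$ copies of this class on disjoint context sets. It has VC dimension at most $d$ and diameter at most $D$. We draw the copies' instances independently, so it suffices to analyze one copy.

**The prior.** Let $h=\lceil v/2\rceil+1$, $\kappa=1/100$ and

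$$\varepsilon=\kappa\min\{\sqrt{v/I},\ vJ^{-1/h}/s\}.$$

Each context $w$ of level $j$ has *background* intensity $3\alpha_w$, where $\alpha_w=M_{j-1}^{-4}$. Draw $p$ uniformly. Each $w_i(p)$ receives additional *planted* intensity $\varepsilon$ and has $\delta=1$. Every other context independently has $\delta=1$ with probability $1/3$ and $\delta=-1$ otherwise.

The total intensity of a copy is at most $4IM_{J-1}^2\le M_J$. Since $q\le L^3$,

$$\log M_J\le3\cdot6^{L/4+1}\log L\le e^L-\log16=\log(n/d)$$

for large $L$. The copies therefore fit within the total intensity $2n$. We also have

$$\sum_w\alpha_w^2\le1/q,\qquad \sum_i\alpha_{w_i(p)}\le1/q.\tag{10}$$

**Reduction to finding planted contexts.** The policy $\pi_p$ scores at least $\varepsilon I$. Given $p$ and the data, action 1 on an unseen, unplanted context has expected score $-\alpha_w$. By (10), the background intensity on seen or planted contexts is $O(1/q)$ in expectation. The learner's expected score is thus at most

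$$\mathbb E\Big[\varepsilon\sum_i\hat\pi(w_i(p))-\sum_w\alpha_w\hat\pi(w)\Big]+O(1/q).$$

Let $\pi'=\hat\pi$ if $\sum_w\alpha_w\hat\pi(w)\le I$, and $\pi'=0$ otherwise. The bracket is at most $\varepsilon\sum_i\pi'(w_i(p))$. We will prove that

$$\mathbb E\,\pi'(w_i(p))\le1/4\quad\text{for every }i.\tag{11}$$

By (10), except with probability $O(1/q)$, the background observations are distinct and avoid the planted contexts. At that cost in total variation, we may give them independent labels. The positive and negative background observations are then independent Poisson processes of intensities $\alpha_w$ and $2\alpha_w$, independent of $p$.

**A likely event.** Call a position *single* if it has exactly one planted observation, and *multiple* if it has more. Fix a position $i$ of level $j$. Consider the event that all of the following hold:

- Position $i$ has no planted observation.
- At most $\lfloor v/2\rfloor$ positions are multiple.
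- Every level has at most $\lceil v/2\rceil$ single positions.
- Level $j$ has fewer than $\lceil v/2\rceil$ single positions.

By Markov's inequality and union bounds, this event fails with probability at most

$$\varepsilon+\frac{I\varepsilon^2}{v}+J\Big(\frac{e\varepsilon s}{h}\Big)^h+\frac{2\varepsilon s}{v}\le\kappa+\kappa^2+2e\kappa+2\kappa<\frac18.$$

Condition on planted counts for which it holds. These counts are independent of $p$.

**Removing single observations.** Call $(p_{\ell_{t-1}+1},\dots,p_{\ell_t})$ *block $t$*. Let $\mathcal D_t$ be the data with the single planted observations at levels above $t$ removed, so that $\mathcal D_J$ is the full data. For $j\le t\le J$, we compare $(\mathcal D_t,w_i(p))$ with $(\mathcal D_{t-1},w_i(p))$.

Condition on all polynomials outside block $t$. Condition also on the values of block $t$ at the multiple positions and, if $t=j$, at position $i$. This fixes $w_i(p)$ and every planted observation in $\mathcal D_{t-1}$.

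The conditioned positions and the single positions of level $t$ number at most $v$ in total. A uniform polynomial of degree less than $v$ has independent uniform values at any $v$ points. Each single observation of level $t$ is therefore independently uniform on its own fixed set of $M_t/M_{t-1}=M_{t-1}^5$ contexts.

On that set, the positive background is a homogeneous Poisson process with mean count $a=M_{t-1}\ge q^6$. Adding one uniform point has likelihood ratio equal to the observed count divided by $a$. It thus changes the law by at most $a^{-1/2}\le q^{-3}$ in total variation. Summing over positions, $(\mathcal D_J,w_i(p))$ and $(\mathcal D_{j-1},w_i(p))$ are within $Iq^{-3}\le1/q$.

Block $j$ enters $\mathcal D_{j-1}$ only through its values at the multiple positions, of which there are at most $v-1$. Given those values, the other polynomials and the background, $w_i(p)$ is uniform on $M_{j-1}^5$ contexts. The values of $\pi'$ on these contexts sum to at most $IM_{j-1}^4$. So a learner run on $\mathcal D_{j-1}$ has $\mathbb E\pi'(w_i(p))\le I/M_{j-1}\le1/q$.

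Altogether, $\mathbb E\pi'(w_i(p))\le1/8+O(1/q)$. Since $q\ge b/4$ is large, this proves (11).

**Conclusion.** Since $\varepsilon I\ge\kappa$, the expected shortfall in score per copy is at least

$$\frac34\varepsilon I-O(1/q)\ge\frac{\varepsilon I}2\gtrsim v\min\{\sqrt b,\ J^{1-1/h}\}.$$

If $b\le L$, then $J^{1-1/h}\ge\sqrt J\gtrsim\sqrt b$. If $b>L$, then $J^{1-1/h}\gtrsim L^{v/(v+2)}\gtrsim L^{d/(d+2)}$, because either $v=d$ or $v\ge\log L$.

Summing over the $\lfloor d/v\rfloor$ copies and dividing by $2n$ gives (9). Together, (8) and (9) prove the lower bound. ∎
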